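\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\usepackage{hyperref}

\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\fz}{f_{\mathbf z,\la}}
\newcommand{\fp}{\hat f}
\newcommand{\fr}{\hat f^R}
\newcommand{\fbar}{\bar f}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Statistical inverse problems in Hilbert scales: a short proof]{A Short Proof of the Error Bounds for Statistical Inverse Problems in Hilbert Scales}
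\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Abhishake's error bounds for nonlinear Tikhonov regularization in Hilbert scales under random design and conditional stability. One concentration bound controls the noise and the design together, and one scalar inequality then yields all three error estimates. The proof needs no relation between the sample size and the regularization parameter, and it replaces the logarithmic confidence factor by its square root in the first two estimates. It recovers the original theorem except for the power of the logarithm in the third estimate when the stability exponent exceeds the degree of ill-posedness by more than two. In that range we show that the stated power is false and prove a corrected bound.
\end{abstract}
\maketitle

\section{Introduction}
Let $A:\DD(A)\subset\HH\to\HH'$ be a nonlinear operator between real separable Hilbert spaces, where $\HH'$ consists of functions from a Polish space $X$ to a real separable Hilbert space $Y$. The problem is to recover the solution of
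\[
A(\fp)=\hat g
\]
from a random sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ with $y_i=\hat g(x_i)+\eps_i$.

Smoothness is measured by a positive self-adjoint operator $L:\DD(L)\subset\HH\to\HH$, in general unbounded, such that $\ell_L\norm{f}_\HH\le\norm{Lf}_\HH$ for some $\ell_L>0$. Given $\la>0$ and an initial guess $\fbar\in\DD(A)\cap\DD(L)$, we write $\fz$ for any minimizer over $\DD(A)\cap\DD(L)$ of the Tikhonov functional
\[
\mathcal E_{\mathbf z,\la}(f)=\frac1m\sum_{i=1}^m\norm{A(f)(x_i)-y_i}_Y^2+\la\norm{L(f-\fbar)}_\HH^2 .
\]
The norms $\norm{f}_a=\norm{L^af}_\HH$, $a\in\RR$, define the Hilbert scale of $L$. H\"older's inequality for the spectral measure gives the interpolation inequality
\begin{equation}\label{interp}
\norm f_b\le\norm f_a^{\frac{c-b}{c-a}}\,\norm f_c^{\frac{b-a}{c-a}},\qquad a\le b\le c,\quad a<c.
\end{equation}

For deterministic noise, Egger and Hofmann~\cite{EH} analysed this scheme under H\"older-type conditional stability. Werner and Hofmann~\cite{WH} treated concave index functions and white noise. Hofmann and Math\'e~\cite{HM} handled the oversmoothing case $\fp\notin\DD(L)$ by comparing the minimizer with a smooth auxiliary element. For random design and differentiable $A$, rates were obtained in~\cite{RBM,R}; see also the survey~\cite{AHM}. Abhishake~\cite[Theorem~3.2]{A} proved bounds for random design under conditional stability, covering the oversmoothing case through distance functions. That theorem is our subject, and we know of no other proof of it.

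The proof in~\cite{A} imports two perturbation bounds from~\cite{RBM}, one for the noise and one for the empirical covariance operator, and uses a sample-size condition to absorb their remainders. It then separates the error norms by repeated use of Young's inequality, solves a scalar maximization problem as in~\cite{WH}, and balances the resulting terms. Our contributions are the following.
\begin{itemize}
\item[-] We place the noise and the design in a single random operator, regularized at a level that grows with the confidence. One concentration inequality then suffices, and no sample-size condition is needed.
\item[-] We never separate the error norms. Every term is bounded through their maximum $U$ and the target accuracy $B$, which gives $U^2\lesssim BU+B^\beta U^{2-\beta}$ with $\beta>0$. Dividing by $U^2$ ends the proof.
\item[-] We obtain the bounds of~\cite{A} with the same or smaller powers of the confidence factor. The only exception is the third bound for $s>p+2$, in the notation of Assumption~\ref{Ass:A}. There the statement of~\cite{A} is false, and we correct it.
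\end{itemize}

Several ingredients are borrowed. The comparison with an auxiliary element is as in~\cite{A,HM}, and the use of duality and interpolation on the penalty term is as in~\cite{A,EH,WH}. Weighting by the regularized covariance operator goes back to~\cite{CDV,Z}. Treating the prediction error and the penalty as one quantity is customary in penalized least squares~\cite{NGW}, and confidence-dependent radii are familiar from localization arguments~\cite{BBM}. The concentration inequality is due to Pinelis and Sakhanenko~\cite{PS,P}; we recall its short proof.

Section~\ref{Sec:Notation} fixes the setting. Section~\ref{Sec:Analysis} contains the theorem, its proof and the counterexample. Section~\ref{Sec:Rates} is a brief application to rates of convergence. The probabilistic estimate is proved in the Appendix.

\section{Notation and Assumptions}\label{Sec:Notation}
The pairs $(x_i,y_i)$ are independent copies of a pair $(x,y)$, and $\nu$ is the law of $x$. We write $\norm g_\nu^2=\EE\norm{g(x)}_Y^2$ for the squared norm of $\mathscr L^2(X,\nu;Y)$, and
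\[
\psi(t)=e^t-1-t,\qquad t\ge0.
\]

\begin{assumption}[The true solution]\label{Ass:fp}
There is $\fp\in\DD(A)$ such that $\eps=y-A(\fp)(x)$ satisfies $\EE[\eps\mid x]=0$.
\end{assumption}

\begin{assumption}[Noise condition]\label{Ass:noise}
For some $M,\Sigma>0$ we have $\EE[\psi(\norm\eps_Y/M)\mid x]\le\Sigma^2/(2M^2)$ almost surely.
\end{assumption}

\begin{assumption}[The kernel]\label{Ass:kernel}
The space $\HH'$ is a reproducing kernel Hilbert space, so that $g(x)=K_x^*g$ with operators $K_x:Y\to\HH'$. These are Hilbert--Schmidt with $0<\kappa:=\sup_x\norm{K_x}_{HS}<\infty$, and $(x,x')\mapsto\inner{K_{x}v,K_{x'}w}_{\HH'}$ is measurable for all $v,w\in Y$.
\end{assumption}

The covariance operator $T_\nu=\EE[K_xK_x^*]$ satisfies $\inner{T_\nu g,g}_{\HH'}=\norm g_\nu^2$. The effective dimension
\[
\NN(\la)=\tr\big((T_\nu+\la I)^{-1}T_\nu\big)\le\kappa^2/\la
\]
is nonincreasing in $\la$.

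\begin{assumption}[Conditional stability]\label{Ass:A}
There are a set $Q\subset\DD(A)$ containing $\fp$ and constants $p\ge0$ and $s,\alpha,d,\ell_A>0$ such that, for all $f,\tilde f\in Q$,
\begin{enumerate}[(i)]
\item $\norm{f-\fp}_\HH\le d$ and $\norm{A(f)-A(\tilde f)}_{\HH'}\le\ell_A\norm{f-\tilde f}_\HH$;
\item $\norm{f-\fp}_{-p}\le\alpha\norm{A(f)-A(\fp)}_\nu^s$.
\end{enumerate}
\end{assumption}

These hypotheses follow from Assumptions~1--4 of~\cite{A}. There $Q$ lies in a ball around $\fp$ for a norm $\norm\cdot_\theta$ with $\theta\ge0$, hence in a ball of $\HH$, and $A$ is Lipschitz on a ball taken large enough to contain it. Adding $\fp$ to $Q$ preserves (i) and (ii). We omit the convexity and weak continuity conditions of~\cite{A}, which serve only to ensure that a minimizer exists.

\section{Convergence analysis}\label{Sec:Analysis}
For $0<\eta<1$ put
\[
\tau=\log\frac4\eta>1,\qquad \omega=\sqrt{\frac{(1+\NN(\la))\,\tau}{m}} .
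\]
The sample enters the analysis only through
\[
\Delta(g)=\EE\norm{g(x)-\eps}_Y^2-\frac1m\sum_{i=1}^m\norm{g(x_i)-\eps_i}_Y^2,\qquad g\in\HH'.
\]
Indeed, since the noise is centred,
\begin{equation}\label{risk}
\mathcal E_{\mathbf z,\la}(f)=\norm g_\nu^2+\EE\norm\eps_Y^2-\Delta(g)+\la\norm{f-\fbar}_1^2\quad\text{for } g=A(f)-A(\fp).
\end{equation}
Proposition~\ref{prop:dev} shows that with probability at least $1-\eta$, for all $g,g^*\in\HH'$,
\begin{multline}\label{dev}
\Delta(g)-\Delta(g^*)\le C_0\,\omega\,\big(\kappa\norm{g+g^*}_{\HH'}+2M\big)\\
\times\big(\norm{g-g^*}_\nu+(\sqrt\la+\kappa\omega)\norm{g-g^*}_{\HH'}\big),
\end{multline}
where $C_0=6+\Sigma^2/M^2$.

We fix a benchmark smoothness $q$ with
\begin{equation}\label{range}
1\le q\le2+p,\qquad D:=(p+q)-s(q-1)>0 .
\end{equation}
In~\cite{A} the second condition is written as $q(s-1)\le p+s$, that is, $D\ge0$. Equality has to be excluded there too, because $D$ is the denominator of the exponents in the bounds.

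\begin{definition}[Approximate source condition]
For $R>0$, let $\fr$ be the point of the closed convex set $\{f:\norm{f-\fbar}_q\le R\}$ nearest to $\fp$ in $\HH$, and let $d_A(R)=\norm{A(\fr)-A(\fp)}_\nu$ whenever $\fr\in\DD(A)$.
\end{definition}

The proof uses only two properties of $\fr$, so we state the theorem for any element that has them.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{Ass:fp}--\ref{Ass:A} and~\eqref{range} hold. Let $m\ge1$, $\la,R>0$ and $0<\eta<1$, and let $f^*\in Q$ satisfy
\begin{equation}\label{comp}
\norm{f^*-\fbar}_q\le R,\qquad \norm{A(f^*)-A(\fp)}_\nu\le\delta:=R^{\frac{p+1}{D}}\la^{\frac{p+q}{2D}} .
\end{equation}
With probability at least $1-\eta$, every minimizer $\fz$ that lies in $Q$ satisfies
\begin{align*}
\norm{A(\fz)-A(f^*)}_\nu&\le C(\omega+\delta),\\
\norm{L(\fz-f^*)}_\HH&\le C\la^{-\frac12}(\omega+\delta),\\
\norm{\fz-f^*}_\HH&\le C\la^{-\frac{p}{2(p+1)}}(\omega+\delta)^{\frac{p+s}{p+1}} .
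\end{align*}
The constant $C$ depends only on $p,q,s,\alpha,d,\ell_A,\ell_L,\kappa,M,\Sigma$.
\end{theorem}

\begin{proof}
We work on the event~\eqref{dev}. Put $h=\fz-f^*$, $g=A(\fz)-A(\fp)$, $g^*=A(f^*)-A(\fp)$, and
\[
B=\omega+\delta,\qquad U=\max\big\{\norm g_\nu,\ \sqrt\la\,\norm h_1,\ B\big\}.
\]
Both $\norm g_\nu$ and $\norm{g^*}_\nu$ are at most $U$. Hence $\norm{g-g^*}_\nu\le2U$, and Assumption~\ref{Ass:A}(ii) at $\fz$ and $f^*$ gives $\norm h_{-p}\le2\alpha U^s$. By~\eqref{interp},
\begin{equation}\label{scale}
\norm h_a\le(2\alpha U^s)^{\frac{1-a}{p+1}}\big(U/\sqrt\la\big)^{\frac{p+a}{p+1}},\qquad -p\le a\le1 .
\end{equation}
Taking $a=1$ and $a=0$, we see that all three claims follow once $U/B$ is bounded by a constant.

We may assume $U>B$. Insert~\eqref{risk} into $\mathcal E_{\mathbf z,\la}(\fz)\le\mathcal E_{\mathbf z,\la}(f^*)$ and expand the penalty around $f^*$. This gives
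\[
U^2\le\norm g_\nu^2+\la\norm h_1^2\le\norm{g^*}_\nu^2+\big[\Delta(g)-\Delta(g^*)\big]+2\la\inner{Lh,L(\fbar-f^*)}_\HH .
\]
The first term on the right is at most $BU$. For the second, Assumption~\ref{Ass:A}(i) gives $\norm{g\pm g^*}_{\HH'}\le2\ell_Ad$ and $\sqrt\la\norm{g-g^*}_{\HH'}\le(\ell_A/\ell_L)U$. Since $\omega\le B\le U$, \eqref{dev} bounds this term by $C_1BU$, where
\[
C_1=C_0(2\kappa\ell_Ad+2M)(2+\ell_A/\ell_L+2\kappa\ell_Ad).
\]
The third term equals $2\la\inner{L^{2-q}h,L^q(\fbar-f^*)}_\HH$. Put $\beta=D/(p+1)>0$ and $C_2=2(2\alpha)^{\frac{q-1}{p+1}}$. By~\eqref{scale} with $a=2-q$, this term is at most
\[
2\la R\norm h_{2-q}\le C_2R\la^{\frac{p+q}{2(p+1)}}U^{2-\beta}=C_2\delta^\beta U^{2-\beta}\le C_2B^\beta U^{2-\beta}.
\]
Dividing by $U^2$, we obtain
\[
1\le(1+C_1)\frac BU+C_2\Big(\frac BU\Big)^{\beta}\le(1+C_1+C_2)\Big(\frac BU\Big)^{\min\{1,\beta\}},
\]
which is the required bound on $U/B$.
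\end{proof}

The choice $f^*=\fr$ gives the estimates in the form used in~\cite{A}.

\begin{corollary}\label{cor:main}
Suppose that Assumptions~\ref{Ass:fp}--\ref{Ass:A} and~\eqref{range} hold and that $0<\la\le1$. Let $R=R(\la)$ either solve $d_A(R)R^{-\frac{p+1}D}=\la^{\frac{p+q}{2D}}$ or satisfy $d_A(R)=0$, and suppose that $\fz,\fr\in Q$. Put
\[
\Xi=\sqrt{\frac{\NN(\la)}{m\la}}+R^{\frac{p+1}D}\la^{\frac{s(q-1)}{2D}} .
\]
For every $0<\eta<1$, with probability at least $1-\eta$,
\begin{align*}
\norm{A(\fz)-A(\fr)}_\nu&\le\widetilde C\,\la^{\frac12}\,\Xi\,\tau^{\frac12},\\
\norm{L(\fz-\fr)}_\HH&\le\widetilde C\,\Xi\,\tau^{\frac12},\\
\norm{\fz-\fr}_\HH&\le\widetilde C\,\la^{\frac s{2(p+1)}}\,\Xi^{\frac{p+s}{p+1}}\,\tau^{\frac{p+s}{2(p+1)}} .
\end{align*}
Here $\widetilde C$ depends only on $\NN(1)$ and the parameters listed in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
In both cases $d_A(R)\le\delta$, so $f^*=\fr$ satisfies~\eqref{comp}. If $T_\nu\neq0$, then $\NN(\la)\ge\NN(1)>0$, and so $\omega+\delta\le(1+1/\NN(1))^{1/2}\sqrt{\la\tau}\,\Xi$. If $T_\nu=0$, then $Q=\{\fp\}$ and all three errors vanish.
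\end{proof}

Theorem~3.2 of~\cite{A} asserts these three bounds with the factor $\tau$ in each line, under the additional hypothesis $\NN(\la)\le m\la$. Its constants also involve $\NN(1)$; see~\cite[Appendix~A]{A}. As $\tau>1$, Corollary~\ref{cor:main} implies the first two assertions for every $s$, and the third for $s\le p+2$. This includes the whole H\"older range $0<s\le1$.

For the third bound, the interpolation step in~\cite{A} actually produces $\tau^{(p+s)/(p+1)}$, the square of our factor. The next example shows that, for every $p\ge0$ and $s>p+2$, the assertion with the factor $\tau$ fails for some admissible $q$.

\begin{example}\label{ex}
Let $\HH=\ell^2(\{1,2,\dots\})$ and $(Lf)_j=jf_j$. Let $X$ be a single point, $Y=\ell^2(\{0,1,\dots\})$, and $\norm g_{\HH'}^2=g_0^2+\sum_{j\ge1}j^2g_j^2$. The operator
\[
A(f)=\big((4f_1-1)_+,\ 4f_1,\ f_2/2,\ f_3/3,\dots\big),\qquad f\in\HH,
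\]
is injective, Lipschitz and weakly sequentially continuous. Let $y=(\pm4,0,0,\dots)$ with a fair random sign, and let $\fp=\fbar=0$. Then $\fr=0$ and $d_A\equiv0$, and we take $R=1$.

Let $\bar y\in[-4,4]$ be the sample mean of the zeroth coordinates. Up to an additive constant, the Tikhonov functional is
\[
\big((4f_1-1)_+-\bar y\big)^2+(16+\la)f_1^2+\sum_{j\ge2}(j^{-2}+\la j^2)f_j^2 .
\]
Its value at $0$ is $\bar y^2\le16$, so every minimizer lies in
\[
Q=\{te_1: t=0\text{ or }1/4\le t\le1\},
\]
where $e_1$ is the first unit vector. On $Q$ we have $\norm{te_1}_{-p}=t\le(4t)^s\le\norm{A(te_1)}_\nu^s$. Thus our assumptions and those of~\cite{A} hold. If $\bar y=4$ and $\la\le1$, the value at $e_1/2$ is $13+\la/4<16$. Hence $\norm{\fz-\fr}_\HH\ge1/4$ with probability at least $2^{-m}$.

Now let $s>p+2$, so that $\gamma=\frac{p+s}{p+1}>2$. As $q$ increases to $\frac{p+s}{s-1}\in(1,2)$, the number $\sigma=D/(p+q)$ decreases to $0$. Fix $q$ satisfying~\eqref{range} with $\gamma(\frac12-\sigma)>1$, and take $\la=m^{-\sigma}$ and $\eta=2^{-m-1}$. From $\NN(\la)\le\kappa^2/\la$ and $\delta=m^{-1/2}$ we get $\Xi=O(m^{\sigma-1/2})$. In particular $\NN(\la)\le m\la$ for large $m$. But
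\[
\la^{\frac s{2(p+1)}}\,\Xi^\gamma\,\tau=O\big(m^{1-\gamma(1/2-\sigma)}\big)\to0,
\]
while the error is at least $1/4$ with probability greater than $\eta$.
\end{example}

\section{Explicit rates under source condition}\label{Sec:Rates}
Since $f^*$ is free in Theorem~\ref{thm:main}, rates follow without estimating a distance function.

\begin{assumption}[Source condition]\label{Ass:source}
We have $\norm{\fp-\fbar}_r\le R^\dagger$ for some $R^\dagger>0$ and $0<r\le2+p$ with $D_r:=(p+r)-s(r-1)>0$. If $r<1$, we also have $\norm{A(f)-A(\fp)}_\nu^s\le\alpha'\norm{f-\fp}_{-p}$ on $Q$ for some $\alpha'>0$.
\end{assumption}

Put $u=(p+r)/(2D_r)$. For $r\ge1$ let $f^*=\fp$. For $r<1$ let $f^*=\fbar+P(\fp-\fbar)$, where $P$ is the spectral projection of $L$ for the interval $(0,k]$ with $k=\la^{-s/(2D_r)}$.

\begin{corollary}
Suppose that Assumptions~\ref{Ass:fp}--\ref{Ass:source} hold, that $\fz,f^*\in Q$, and that $1+\NN(\la)\le c\,m\la^{2u}$ for a constant $c$. With probability at least $1-\eta$,
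\[
\norm{A(\fz)-A(\fp)}_\nu\le\overline C\la^u\tau^{\frac12},\qquad
\norm{\fz-\fp}_\HH\le\overline C\la^{\frac{sr}{2D_r}}\tau^{\frac{p+s}{2(p+1)}},
\]
where $\overline C$ does not depend on $m$, $\la$ or $\eta$.
\end{corollary}

\begin{proof}
For $r\ge1$ take $q=r$ and $R=R^\dagger$. For $r<1$ the spectral theorem gives $\norm{f^*-\fbar}_1\le R^\dagger k^{1-r}$ and $\norm{f^*-\fp}_a\le R^\dagger k^{a-r}$ for $a\le0$. Since $k^{1-r}\sqrt\la=k^{-(p+r)/s}=\la^u$, condition~\eqref{comp} holds with $q=1$ and $R=\max\{R^\dagger,(\alpha'R^\dagger)^{1/s}\}k^{1-r}$.

In both cases $\omega+\delta$ is at most a constant times $\la^u\sqrt\tau$, and $\norm{f^*-\fp}_\HH\le R^\dagger\la^{sr/(2D_r)}$. Apply Theorem~\ref{thm:main}, the triangle inequality, and the identity $\frac{2u(p+s)-p}{2(p+1)}=\frac{sr}{2D_r}$.
\end{proof}

For instance, if $\NN(\la)=O(\la^{-b})$ with $0<b<1$, one may take $\la=m^{-1/(2u+b)}$. The reconstruction error then has order $m^{-sr/(2(p+r)+2bD_r)}$, as in~\cite[Section~4]{A}.

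\appendix
\section{Probabilistic bounds}
We first recall the inequality of Pinelis and Sakhanenko~\cite{PS}, with the standard proof (see~\cite{P}).

\begin{lemma}\label{lem:PS}
Let $\xi,\xi_1,\dots,\xi_m$ be independent and identically distributed in a real separable Hilbert space, with $V=\EE\psi(2\norm\xi)<\infty$. For $\tau>0$, with probability at least $1-2e^{-\tau}$,
\[
\Big\lVert\EE\xi-\frac1m\sum_{i=1}^m\xi_i\Big\rVert\le V+\frac\tau m .
\]
\end{lemma}

\begin{proof}
For vectors $v,w$ and integers $k\ge1$, the Cauchy--Schwarz inequality gives $\frac{d^2}{dt^2}\norm{v+tw}^{2k}\le2k(2k-1)\norm w^2\norm{v+tw}^{2k-2}$. Summing the power series, we see that $\phi(t)=\cosh\norm{v+tw}$ satisfies $\phi''(t)\le\norm w^2\phi(t)\le\norm w^2e^{t\norm w}\phi(0)$ for $t\ge0$. By Taylor's formula,
\[
\cosh\norm{v+w}\le\big(1+\psi(\norm w)\big)\cosh\norm v+\phi'(0),
\]
and $\phi'(0)$ is a bounded linear function of $w$. The vectors $w_i=\xi_i-\EE\xi$ are centred, and $\EE\psi(\norm{w_i})\le\frac12V+\frac12\psi(2\EE\norm\xi)\le V$ by convexity. Adding them one at a time gives $\EE\cosh\norm{\sum_iw_i}\le(1+V)^m\le e^{mV}$. By Markov's inequality, $\norm{\sum_iw_i}>mV+\tau$ has probability at most $2e^{-\tau}$.
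\end{proof}

\begin{proposition}\label{prop:dev}
Let Assumptions~\ref{Ass:fp}--\ref{Ass:kernel} hold, and let $m\ge1$, $\la>0$ and $0<\eta<1$. With probability at least $1-\eta$, inequality~\eqref{dev} holds for all $g,g^*\in\HH'$.
\end{proposition}

\begin{proof}
Put $W=(T_\nu+(\la+\kappa^2\omega^2)I)^{-1/2}$ and $n(x)=\norm{WK_x}_{HS}$. Then
\[
n(x)\le1/\omega,\qquad \EE\,n(x)^2=\NN(\la+\kappa^2\omega^2)\le\NN(\la).
\]
Define the random Hilbert--Schmidt operator
\[
\zeta:\HH'\oplus\RR\to\HH',\qquad \zeta(g,a)=WK_x\Big(\frac{g(x)}\kappa+\frac{a\eps}M\Big).
\]
It satisfies $\norm\zeta_{HS}\le n(x)(1+\norm\eps_Y/M)$. Let $\zeta_i$ be its value at $(x_i,y_i)$, and let $Z=\EE\zeta-\frac1m\sum_i\zeta_i$. Factoring the difference of squares as $\inner{(g-g^*)(x),(g+g^*)(x)-2\eps}_Y$, we get
\[
\Delta(g)-\Delta(g^*)=\big\langle W^{-1}(g-g^*),\,Z\big(\kappa(g+g^*),-2M\big)\big\rangle_{\HH'} .
\]
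Since $\norm{W^{-1}v}_{\HH'}\le\norm v_\nu+(\sqrt\la+\kappa\omega)\norm v_{\HH'}$, it remains to show that $\norm Z_{HS}\le C_0\omega$ with probability at least $1-\eta$.

Let $t=\omega/(1+\NN(\la))$, so that $tn(x)\le1$ and $t^2\NN(\la)\le t\omega=\tau/m$. We apply Lemma~\ref{lem:PS} to $\xi=t\zeta/4$. The power series of $\psi$ shows that $\psi(cz)\le c^2\psi(z)$ for $0\le c\le1$. Together with convexity, $\psi(1)\le1$ and Assumption~\ref{Ass:noise}, this gives
\[
V\le\EE\Big[t^2n(x)^2\,\frac{\psi(1)+\psi(\norm\eps_Y/M)}2\Big]\le t\omega\Big(\frac12+\frac{\Sigma^2}{4M^2}\Big).
\]
Therefore $\norm Z_{HS}\le\frac4t(V+t\omega)\le C_0\omega$ with probability at least $1-2e^{-\tau}\ge1-\eta$.
\end{proof}

\end{document}
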